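# Optimal Consistency Factors for Regression with Multi-Expert Deferral

Claude

*Autonomous unpublished manuscript*

## Abstract

The surrogate losses of Mao, Mohri and Zhong (2024) for regression with deferral convert any multi-class loss with a consistency bound $\beta t^\alpha$ into a bound for the deferral loss. Once the class weights are normalized, the conversion loses a factor of order $n_e^2$, where $n_e$ is the number of experts. We determine how small this factor can be made. We allow arbitrary nonlinear weights, polynomially many multi-class classifiers trained in $R$ adaptive rounds, any rule for combining their predictions, and a small constant additive slack. Up to logarithmic factors, the optimal factor is $n_e^{\gamma}$, where $\gamma=\alpha$ for $\alpha\le 1/2$ and
$$\frac1\gamma=2-\Big(2-\frac1\alpha\Big)\Big(\frac{\alpha}{1+\alpha}\Big)^{R-1}\qquad\text{for }\alpha\ge 1/2 .$$
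We prove matching upper and lower bounds for all $\alpha$ and $R$. In particular, adaptivity improves the exponent exactly when $\alpha>1/2$, and then every additional round improves it. For the squared loss with deterministic pre-trained experts, we show that two rounds remove the dependence on $n_e$ altogether.

## 1. Introduction

In regression with deferral, each input is sent either to a predictor or to one of $n_e$ experts. Mao, Mohri and Zhong (2024) learn this routing by writing the deferral loss as a weighted multi-class loss. Their guarantees treat the multi-class surrogate as a black box, using only that it upper bounds the zero-one loss and admits a consistency bound $\beta t^\alpha$. The price is a factor that grows with the number of experts.

How much of that factor is unavoidable? One could change the weights, train many classifiers and let them correct each other, or adapt later classification problems to earlier predictions. We show that the best factor obtainable by all these means is $n_e^{\gamma(\alpha,R)}$, up to logarithms. Here $R$ is the number of rounds of classification and, with $p=1/\alpha$,
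$$\gamma(\alpha,R)=\begin{cases}\alpha & \text{if }\alpha\le 1/2,\\[2pt] \big(2-(2-p)(p+1)^{1-R}\big)^{-1}&\text{if }\alpha\ge1/2.\end{cases}\tag{1}$$

| $\gamma(\alpha,R)$ | $R=1$ | $R=2$ | $R=3$ | $R\to\infty$ |
|---|---|---|---|---|
| $\alpha=1$ | $1$ | $2/3$ | $4/7$ | $1/2$ |
| $\alpha=2/3$ | $2/3$ | $5/9$ | $25/48$ | $1/2$ |
| $\alpha=1/2$ | $1/2$ | $1/2$ | $1/2$ | $1/2$ |

We give the construction in Section 3. Our main result is the matching lower bound (Section 4). Its proof rests on an anti-concentration estimate for the winning margin among many polynomials, whose cost in the number of classes is only logarithmic. Section 5 treats deterministic experts under the squared loss.

**Previous related work.** $\mathcal H$-consistency bounds for multi-class losses are due to Awasthi et al. (2022). Cheng et al. (2023) studied regression with abstention, and Mao et al. (2023, 2025) gave two-stage surrogates for multiple experts. Liu et al. (2026) and Montreuil et al. (2026) examine how particular surrogates behave with several experts. Our question concerns all conversions to classification at once.

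The closest work is on learning reductions. Subtracting each cost from the largest possible one gives class weights with a factor linear in the number $k$ of options; see Tan and Zhang (2020) for transformations of this type. The filter tree of Beygelzimer, Langford and Ravikumar (2009) has regret ratio linear in $k$ and uses about $\log_2k$ rounds. The algorithm-independent lower bounds in that paper are constants. Sensitive output codes (Langford and Beygelzimer, 2005) have a square-root dependence on the classification regret. One-against-all regression gives $\sqrt{2kt}$ from real-valued predictions (Beygelzimer et al., 2015), which agrees with $\gamma(1/2,R)=1/2$.

Our construction borrows threshold counting from Langford and Zadrozny (2005), recentering from adaptive one-bit sensing (Baraniuk et al., 2017), $\ell_1$ decoding from Candès and Tao (2005), and medians over hashed blocks from Charikar et al. (2002). Comparing a polynomial with its gradient to obtain anti-concentration is an idea used by Kane (2011) for a single polynomial. For $\alpha=1$, the exponents in (1) also occur in batched bandits (Gao et al., 2019).

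## 2. Preliminaries

**Regression with deferral.** Let $\mathsf L$ be a regression loss, $h\in\mathcal H$ a predictor, and $c_1,\dots,c_{n_e}$ the experts' cost functions. The loss and the costs take values in $[0,1]$. Put $k=n_e+1$ and $c_0(x,y)=\mathsf L(h(x),y)$. A router $\mathsf r\colon\mathcal X\to\{0,\dots,n_e\}$ pays $c_{\mathsf r(x)}(x,y)$. For a distribution $P$ of the cost vector $c\in[0,1]^k$, write
$$\bar c=\mathbb E_P[c],\qquad \Delta_P(j)=\bar c_j-\min_i\bar c_i .$$
Let $P_x$ be the distribution of $c$ given $x$.

**Consistency bounds.** For a loss $L$ and a hypothesis set $\mathcal R$, let
$$\mathrm{Reg}_L(r)=\mathcal E_L(r)-\mathcal E^*_L(\mathcal R)+\mathcal M_L(\mathcal R)$$
be the estimation error plus the minimizability gap. It equals the expectation over $x$ of the conditional error minus its best-in-class value. For the deferral loss this quantity is
$$\mathrm{Reg}_{\rm def}(h,\mathsf r)=\mathbb E_x\Big[\bar c_{\mathsf r(x)}-\min\big\{\inf_{h'\in\mathcal H}\mathbb E_{y|x}\mathsf L(h'(x),y),\ \bar c_1,\dots,\bar c_{n_e}\big\}\Big],$$
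and therefore
$$\mathrm{Reg}_{\rm def}(h,\mathsf r)\le \mathrm{Reg}_{\mathsf L}(h)+\mathbb E_x\big[\Delta_{P_x}(\mathsf r(x))\big].\tag{2}$$

An *$(\alpha,\beta)$-base* provides, for each number of classes, a hypothesis set that can predict every class at every input, and a loss $\ell\ge\ell_{0-1}$ satisfying $\mathrm{Reg}_{\ell_{0-1}}\le\beta\,\mathrm{Reg}_\ell^\alpha$ for all distributions. This is the assumption of Mao, Mohri and Zhong (2024). Throughout, $\alpha\in(0,1]$ and $p=1/\alpha$.

**Reductions to classification.** A *query* is a measurable map $w\colon[0,1]^k\to\mathbb R_+^K$, with $K\ge2$, and an *answer* is one of its $K$ classes. An *$R$-round reduction* issues a list of queries in each round and finally outputs an option. The number of queries and their numbers of classes are fixed in advance. The maps $w$ may depend on the answers from earlier rounds, and the output may depend on all the answers.

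A choice of all the answers is a *run*. The *size* $N$ is the total number of classes over all queries. We require the normalization
$$\sum_w\|w(c)\|_1\le1\qquad\text{for every run and every }c .$$

A reduction defines a learning algorithm. Once $h$ is fixed, we train a classifier $r_w$ for each query, round by round, with the loss
$$L_w(r,x,y)=\sum_a w_a(c(x,y))\,\ell(r,x,a).$$
The answers at $x$ are the classes predicted at $x$, and the output is $\mathsf r(x)$.

**Definition 1.** A reduction has *factor $A$ and slack $\delta$ at exponent $\alpha$* if, for every deferral problem, every $(\alpha,\beta)$-base, every $h$ and all classifiers,
$$\mathrm{Reg}_{\rm def}(h,\mathsf r)\le\mathrm{Reg}_{\mathsf L}(h)+A\,\beta\,t^\alpha+\delta,\qquad\text{where } t=\sum_w\mathrm{Reg}_{L_w}(r_w).$$

Without the normalization, $A$ could be made arbitrarily small by scaling up the surrogate.

The two-stage surrogate of Mao, Mohri and Zhong (2024) has one round and one query, with weights $\sum_{i\ne j}c_i$. These sum to at most $W=n_e(n_e+1)$, and their bound is $W^{1-\alpha}\beta t^\alpha$. After dividing the weights by $W$, this is factor $W$ with zero slack. When $\mathcal H=\{h\}$, their single-stage surrogate differs from it by a term that does not involve the router. Our one-round lower bound thus applies to single-stage surrogates built from weighted classification losses as well.

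**Conditional form.** Given $P$ and a run, let $b$ be the answer to $w$ and set
$$m_w=\mathbb E_P\|w\|_1,\qquad d_w=\max_a\mathbb E_Pw_a-\mathbb E_Pw_b,\qquad T_p=\sum_w\frac{d_w^p}{m_w^{p-1}} .$$
Queries with $m_w=0$ contribute zero. Note that $d_w\le m_w$ and $\sum_w m_w\le1$. The next lemma shows that $T_p$ governs Definition 1 in both directions.

**Lemma 2.** *Let $\hat\jmath$ denote the output of a reduction of size $N$.*

*(i) Suppose $\Delta_P(\hat\jmath)\le F(T_p)$ for all $P$ and all runs, with $F$ concave and non-decreasing. Then $\mathrm{Reg}_{\rm def}(h,\mathsf r)\le\mathrm{Reg}_{\mathsf L}(h)+F(\beta^pt)$ for every $(\alpha,\beta)$-base.*

*(ii) Suppose the reduction has factor $A$ and slack $\delta$. Then, for all $P$ on $\{0,1\}^k$ and all runs,*
$$\Delta_P(\hat\jmath)\le A\big(C_\alpha\log_2(2N)\,T_{\min\{p,2\}}\big)^\alpha+\delta,$$
*where $C_\alpha$ depends only on $\alpha$.*

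The proof is in Appendix B. Part (ii) uses an explicit base loss for each $\alpha$. The lower bounds below therefore concern the guarantees themselves, whatever method is used to prove them.

## 3. Upper bounds

**Theorem 3.** *For all $\alpha\in(0,1]$, $R\ge1$ and $\delta\in(0,1]$, there is a reduction with at most $R$ rounds and size $O(Rk^7/\delta)$ such that, for every $(\alpha,\beta)$-base,*
$$\mathrm{Reg}_{\rm def}(h,\mathsf r)\le\mathrm{Reg}_{\mathsf L}(h)+A\beta t^\alpha+\min\{\delta,\ 2k\beta t^\alpha\},\qquad A=C\,R^\alpha\,\delta^{-1-\alpha}\,k^{\gamma(\alpha,R)} .$$
*Here $C$ is an absolute constant.*

The proof is in Appendix C. The method is Bayes-consistent, since the last term vanishes with $t$. Decoding requires only linear programs and medians.

The reduction maintains an estimate of $\bar c$ and asks whether signed sums of the residual costs exceed various thresholds. An early round uses dense sums. It lowers the root-mean-square error from $\eta$ to $\eta'$ unless the classifiers incur a regret of about $\eta'^{\,p+1}/\eta$. The last round uses sums of about $\eta^{-2}$ costs. It recovers every coordinate unless they incur about $\eta^{p-2}/k$. Equating these quantities over all rounds gives (1).

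## 4. Lower bounds

**Theorem 4.** *There is an absolute constant $C$ such that the following holds for all $\alpha\in(0,1]$ and $R\ge1$. Every $R$-round reduction of size $N$ with factor $A$ and slack $\delta\le1/20$ satisfies*
$$A\ \ge\ c_\alpha\,\frac{k^{\gamma(\alpha,R)}}{\log^C(kN)},$$
*where $c_\alpha>0$ depends only on $\alpha$.*

The proof is in Appendix D. The hard instances have a single input and independent binary costs. Their means are built from $R$ layers of Gaussian noise of decreasing scale, followed by a change to one random coordinate. The classifiers of round $s$ are optimal for the first $s$ layers. They have small regret under the true distribution, yet they carry no information about the changed coordinate.

**Corollary 5.** *Fix $\alpha$ and a slack $\delta\in(0,1/20]$, and consider reductions of size at most $k^8$. For each fixed $R$, the optimal factor is $n_e^{\gamma(\alpha,R)}$ up to logarithmic factors. If $\alpha>1/2$, the number of rounds necessary and sufficient for a factor $\sqrt{n_e}\,\mathrm{polylog}(n_e)$ is*
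$$(1+o(1))\,\frac{\log\log n_e}{\log(1+1/\alpha)} .$$

The second statement follows from Theorems 3 and 4 because $\gamma-1/2$ is of order $(p+1)^{-R}$.

The logarithmic factors and the dependence on $\delta$ are not determined here. Theorem 4 also says nothing about reductions of exponential size, or about methods that exploit the real-valued scores of one particular loss.

## 5. Special case of pre-trained experts

The hard instances have costs with many independent sources of variation given $x$. The situation changes for deterministic experts under the squared loss, which is the setting of the experiments of Mao, Mohri and Zhong (2024).

Let $y$, $g_0=h$ and $g_1,\dots,g_{n_e}$ take values in $[0,1]$. Let
$$c_j=\tfrac12\big[(g_j(x)-y)^2+b_j\big],$$
with base costs $b_j\in[0,1]$ and $b_0=0$. We now let the queries depend on $y$ and on the predictions $g_j(x)$, which are available during training.

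**Theorem 6.** *In this setting there is a two-round reduction with factor $3$ and zero slack at every exponent $\alpha$. Its output is the prediction of its last classifier, so routing requires no call to any expert.*

The proof is in Appendix E.

## Appendix A. Useful lemmas

**Scales.** Assume $p\le2$ or $R=1$. Put $t_*=k^{-p\gamma}$ and $\eta_s=t_*^{(1-(p+1)^{-s})/p}$ for $0\le s<R$. Substituting (1) gives
$$1=\eta_0\ge\dots\ge\eta_{R-1}\ge k^{-1/2},\qquad \frac{\eta_s^{p+1}}{\eta_{s-1}}=t_*,\qquad\frac{\eta_{R-1}^{p-2}}k=t_*\ge\frac1k .\tag{3}$$

The first lemma gives a convex function with a small gradient that is curved along the difference of any two nearly maximal coordinates.

**Lemma 7.** *Let $K\ge2$, $\mu>0$ and $\Lambda=\log_2(2K)$. There is a smooth convex function $\Psi_\mu$ on $\mathbb R^K$ with $\Psi_\mu(0)=0$, $0\le\partial_a\Psi_\mu\le\Lambda$ and $\partial_a^2\Psi_\mu\le\Lambda/\mu$, such that for all $x\in\mathbb R^K$,*
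$$x^\top\nabla^2\Psi_\mu(f)\,x\ge\frac{(x_a-x_b)^2}{46\mu}\qquad\text{whenever } f_a,f_b\ge\max_i f_i-\mu .$$

*Proof.* Let $s(z)=1/(1+e^{-z})$. For each power of two $M\in[1/2,K/2]$, define
$$\Psi_{\mu,M}(f)=\min_\theta\Big\{M\theta+\mu\sum_i\ln\big(1+e^{(f_i-\theta)/\mu}\big)\Big\}.$$
Write $z_i=(f_i-\theta)/\mu$. The minimizer solves $S(\theta):=\sum_is(z_i)=M$, and it is smooth in $f$ by the implicit function theorem. Differentiating gives $\partial_i\Psi_{\mu,M}=s(z_i)$ and
$$x^\top\nabla^2\Psi_{\mu,M}\,x=\frac1\mu\min_{y\in\mathbb R}\sum_is'(z_i)(x_i-y)^2 .$$
Let $\Psi_\mu$ be the sum of these functions over $M$, minus its value at $0$. There are at most $\Lambda$ terms, which gives the upper bounds.

Let $F=\max_i f_i$. Then $S(F)\in[1/2,K/2]$. Since $s(z-2)\le s(z)/2$ for $z\le0$, we also have $S(F+2\mu)\le S(F)/2$. So, for the largest power of two $M\le S(F)$, the minimizer lies in $[F,F+2\mu]$. For this $M$ we have $z_a,z_b\in[-3,0]$, where $s'\ge1/23$. Finally, $(x_a-y)^2+(x_b-y)^2\ge(x_a-x_b)^2/2$. ∎

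**Lemma 8.** *For $\lambda\in(0,1]$ there is a smooth convex $\Psi$ with bounded Hessian and $0\le\partial_a\Psi\le23\log_2(2K)\log_2(4/\lambda)$ such that, for all $f\in[0,1]^K$, $b\in\arg\max f$ and $x\in\mathbb R^K$,*
$$\max_a(f_a+x_a)-(f_b+x_b)\le\lambda+x^\top\nabla^2\Psi(f)\,x .$$

*Proof.* Let $\Psi=23\sum_\mu\Psi_\mu$, summed over $\mu=2^i\lambda$ with $0\le i\le\lceil\log_2(1/\lambda)\rceil$. Given $a$, put $g=f_b-f_a$ and take the smallest such $\mu\ge g$. Then $\mu\le2(g+\lambda)$, so
$$x_a-x_b-g\le\lambda+\frac{(x_a-x_b)^2}{4(g+\lambda)}\le\lambda+\frac{(x_a-x_b)^2}{2\mu}.$$
Now apply Lemma 7. ∎

For $v\in[-1,1]^k$, let $P_v$ be the product distribution on $\{\pm1\}^k$ with mean $v$. Write $y_S=\prod_{j\in S}y_j$. We use two forms of hypercontractivity (O'Donnell, 2014, Chapters 9–11), for $q>2$ and $q'=q/(q-1)$.

- For a standard Gaussian vector $\xi$, $\ \|\sum_Sb_S\xi_S\|_q^2\le\sum_Sq^{|S|}b_S^2$.
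- For a product of two-point distributions whose atoms all have mass at least $1/4$, the orthonormal Fourier coefficients of any $w$ satisfy $\sum_S(4q)^{-|S|}\hat w(S)^2\le\|w\|_{q'}^2$.

**Lemma 9.** *Let $u\in[-\frac18,\frac18]^k$ and $w\colon\{\pm1\}^k\to\mathbb R$. Let $f$ be the multilinear polynomial $f(v)=\mathbb E_{P_v}w$, and let $\|w\|_*=\|w\|_{L_{q'}(P_u)}$. Let $\xi,\xi'$ be independent standard Gaussian vectors, let $\sigma^2\le1/(36q^2)$, and put $v=u+\sigma\xi$. Then:*

*(a) $\|f(v)-f(u)\|_q\le3q\sigma\|w\|_*$.*

*(b) $\|\langle\xi',\nabla f(v)\rangle\|_q\le3q\|w\|_*$.*

*(c) $\|\langle\xi,\nabla f(v)\rangle\|_2\le3q\|w\|_*$.*

*(d) Let $\zeta$ be independent of $\xi$, with $\mathbb E\,\zeta_S\zeta_{S'}=0$ for $S\ne S'$ and $\mathbb E\,\zeta_S^2\le\kappa^{|S|}$. If $\sigma^2+\kappa\le1/(36q)$, then*
$$\|f(v+\zeta)-f(v)-\langle\zeta,\nabla f(v)\rangle\|_2\le9q\kappa\|w\|_* .$$

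*Proof.* The density of $P_{u+y}$ with respect to $P_u$ is $\prod_j\big(1+y_j(z_j-u_j)/(1-u_j^2)\big)$. Hence $f(u+y)=\sum_Sa_Sy_S$ with $a_S=\hat w(S)\prod_{j\in S}(1-u_j^2)^{-1/2}$. With $\rho^2=1/(9q)$, the second form of hypercontractivity gives
$$\sum_Sa_S^2\rho^{2|S|}\le\|w\|_*^2 .$$

Write $n=|S|$. By the first form and by orthogonality, the squares of the four left-hand sides are at most $\sum_{S\ne\emptyset} a_S^2$ weighted respectively by
$$(q\sigma^2)^n,\qquad nq(q\sigma^2)^{n-1},\qquad n^2\sigma^{2n-2},\qquad\sum_{i\ge2}\binom ni\kappa^i\sigma^{2n-2i}\le\binom n2\kappa^2(\sigma^2+\kappa)^{n-2}.$$
We have $q\sigma^2\le\rho^2/4$, and in (d) also $\sigma^2+\kappa\le\rho^2/4$. Moreover $n^2\le4^{n-1}$ for $n\ge1$, and $\binom n2\le4^{n-2}$ for $n\ge2$. So the four weights are at most $\rho^{2n}$ times $q\sigma^2/\rho^2$, $q/\rho^2$, $1/\rho^2$ and $\kappa^2/\rho^4$, respectively. ∎

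## Appendix B. Proof of Lemma 2

**(i)** Fix $x$, and let $t_w(x)$ be the conditional regret of $r_w$ for $L_w$. Apply the base's bound to the distribution concentrated at $x$ with class probabilities $\mathbb E_{P_x}w/m_w$. This gives $d_w/m_w\le\beta(t_w(x)/m_w)^\alpha$. Hence $T_p\le\beta^p\sum_wt_w(x)$. The claim follows from (2) and Jensen's inequality.

**(ii)** We construct an $(\alpha,1)$-base, with scores in $[0,2]^K$, that has the following property:

(∗) For each class distribution $\pi$ and class $b$, with $d=\max_a\pi_a-\pi_b$, the infimum of the conditional regret over scores predicting $b$ is at most $C_\alpha\log_2(2K)\,d^{\min\{p,2\}}$.

By Jensen's inequality, a loss is an $(\alpha,1)$-base loss as soon as $\ell\ge\ell_{0-1}$ and every score predicting $b$ has conditional regret at least $d^p$.

*Case $p=1$.* Take $\ell=\ell_{0-1}$.

*Case $p\ge2$.* Take $\ell(r,a)=2\|r-e_a\|_2^2\ge\ell_{0-1}$. Its conditional regret is $2\|r-\pi\|_2^2\ge d^2\ge d^p$. The scores $r=\pi+ye_b$ with $y\downarrow d$ give (∗).

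*Case $1<p<2$.* Let $\varphi=184\sum_\mu\mu^{p-1}\Psi_\mu$, summed over $\mu=4,2,1,\frac12,\dots$. This function is convex and continuously differentiable. Take the associated scoring rule (Savage, 1971),
$$\ell(r,a)=1+\max_i\varphi(e_i)-\varphi(r)-\langle\nabla\varphi(r),e_a-r\rangle\ \ge 1 .$$
Its conditional regret is the Bregman divergence $D_\varphi(\pi,r)$.

Suppose $r$ predicts $b$ and $d>0$. Let $a\in\arg\max\pi$, $x=\pi-r$ and $y=x_a-x_b\in[d,3]$. At both ends of the segment from $r$ to $\pi$, coordinates $a$ and $b$ are within $y$ of the maximum. By convexity of the maximum, this holds along the whole segment. Lemma 7 with $\mu\in[y,2y)$ then gives
$$D_\varphi(\pi,r)\ge184\,\mu^{p-1}\frac{y^2}{92\mu}\ge y^p\ge d^p .$$
Conversely, the derivative bounds of Lemma 7 give
$$D_\varphi(\pi,\pi+ye_b)\le184\log_2(2K)\sum_\mu\mu^{p-1}\min\{y,y^2/\mu\}\le C_\alpha\log_2(2K)\,y^p .$$
Letting $y\downarrow d$ proves (∗).

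It remains to realize $P$ as a deferral problem. Take a single input $x$, $\mathcal H=\{h\}$ with $h(x)=0$, and $\mathsf L(y',y)=1_{|y'-y|>1}$. Use a distinct label $y_c\in[0,2]$ for each $c\in\{0,1\}^k$, with $y_c>1$ exactly when $c_0=1$, and set $c_j(x,y_c)=c_j$.

By (∗), any run is produced by classifiers whose total regret $t$ is at most $C_\alpha\log_2(2N)\,T_{\min\{p,2\}}$ plus an arbitrarily small amount. Definition 1 now gives the claim. ∎

## Appendix C. Proof of Theorem 3

If $p>2$, we use a single round and set $R=1$. A real function $\phi$ defines the binary query $(\phi_+,\phi_-)$. For this query $m_w=\mathbb E_P|\phi|$, and $d_w=|\mathbb E_P\phi|$ when the answer has the wrong sign.

**One round.** Let $Q$ be the power of two in $[k,2k)$. A round takes an estimate $\hat c\in[0,1]^k$, a radius $D\le\sqrt k$, a rate $\pi\in\{1/Q,2/Q,\dots,1\}$ and an accuracy $\epsilon>0$.

Let $B$ be a random set of coordinates whose membership events are pairwise independent with probability $\pi$. Let $V$ vanish outside $B$ and have four-wise independent uniform signs on $B$, drawn independently of $B$. Random affine and cubic polynomials over $\mathbb F_Q$ realize this on a uniform sample space of size $Q^6$. For $z\in[-1,1]^k$, the second and fourth moments give
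$$\mathbb E\big[\langle V,z\rangle^2\mid j\in B\big]\le1+\pi\|z\|_2^2,\qquad\mathbb E\big[|\langle V,z\rangle|\mid B\big]\ge\|z_B\|_2/\sqrt3 .\tag{4}$$

Put $S=\sqrt{1+\pi k}$ and $\Theta=20\sqrt{1+\pi D^2}\le20S$. Divide $[-\Theta,\Theta]$ into $n=\lceil8\Theta/\epsilon\rceil$ cells of width $\omega\le\epsilon/4$, with midpoints $\theta_1,\dots,\theta_n$. For every sample point $V$ and every $i$, issue the query
$$\phi_{V,i}(c)=\frac{\langle V,c-\hat c\rangle-\theta_i}{42\,R\,S\,n\,Q^6}.$$
Since $\mathbb E|\langle V,c-\hat c\rangle|\le S$, these queries have total weight at most $1/(2R)$.

To decode, let $\hat\mu_V=-\Theta+\omega\cdot\#\{i:\phi_{V,i}\text{ is answered }+\}$. For each $B$, let $u^B\in[0,1]^B$ minimize $\mathbb E\big[|\hat\mu_V-\langle V,u-\hat c\rangle|\mid B\big]$. The new estimate $\hat c'_j$ is a median of $u^B_j$ given $j\in B$.

**Claim.** *Suppose that $\|\bar c-\hat c\|_2\le D$ and*
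$$T_p<\frac{\pi\epsilon}{1000R\,\Theta}\Big(\frac{\epsilon}{160S}\Big)^p .\tag{5}$$
*Then $\|\hat c'-\bar c\|_\infty\le7\epsilon$. If $\pi=1$, then also $\|\hat c'-\bar c\|_2\le7\epsilon$.*

Let $\mu_V=\langle V,\bar c-\hat c\rangle$. Call $V$ *typical* if $|\mu_V|\le\Theta$ and $\mathbb E_P|\langle V,c-\hat c\rangle|\le20S$. By (4) and Chebyshev's inequality, $V$ is atypical with probability at most $1/200$ given $j\in B$. Call $V$ *inaccurate* if $|\hat\mu_V-\mu_V|>\epsilon$.

Suppose $V$ is typical and $\hat\mu_V>\mu_V+\epsilon$. At most $(\mu_V+\epsilon/4+\Theta)/\omega+1/2$ midpoints lie below $\mu_V+\epsilon/4$. So at least $\epsilon/(2\omega)=n\epsilon/(4\Theta)$ thresholds are answered wrongly at distance at least $\epsilon/4$ from $\mu_V$. The case $\hat\mu_V<\mu_V-\epsilon$ is symmetric. Each typical inaccurate $V$ therefore contributes to $T_p$ at least
$$\frac{1}{42RSQ^6}\cdot\frac{\epsilon}{4\Theta}\cdot\frac{(\epsilon/4)^p}{(40S)^{p-1}}\ \ge\ \frac{\epsilon}{5R\,\Theta\,Q^6}\Big(\frac\epsilon{160S}\Big)^p .$$
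By (5), such $V$ have total probability below $\pi/200$. Thus, given $j\in B$, the probability that $V$ is inaccurate is below $1/100$.

Call $B$ *good* if, given $B$, the set $O$ of inaccurate $V$ has probability at most $1/48$. By Markov's inequality, $B$ is good with probability more than $1/2$ given $j\in B$.

Fix a good $B$ and put $z=u^B-\bar c_B$. Compare the objective at $u^B$ with its value at $\bar c_B$. By (4) and the Cauchy–Schwarz inequality, with expectations conditional on $B$,
$$2\epsilon\ \ge\ \mathbb E|\langle V,z\rangle|-2\,\mathbb E\big[|\langle V,z\rangle|1_O\big]\ \ge\ \Big(\frac1{\sqrt3}-\frac2{\sqrt{48}}\Big)\|z\|_2 .$$
So $\|z\|_2\le7\epsilon$, and taking medians gives the $\ell_\infty$ bound. When $\pi=1$ there is only one set $B$, which gives the $\ell_2$ bound. This proves the claim.

**The reduction.** Start from $\hat c=0$. In round $s$, use $D=\eta_{s-1}\sqrt k$, which is at least $1$ by (3).

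- For $s<R$, take $\pi=1$ and $\epsilon=\eta_s\sqrt k/7$. Then $\Theta\le20\sqrt2D$ and $S\le\sqrt{2k}$.
- For $s=R$, take $\pi=\lceil Q/D^2\rceil/Q\in[D^{-2},2D^{-2}]$ and $\epsilon=\delta/28$. Then $\Theta\le20\sqrt3$ and $S\le\sqrt3/\eta_{R-1}$.

For an absolute constant $C$, the right-hand side of (5) is at least $C^{-p}\eta_s^{p+1}/(R\eta_{s-1})$ in the first case. It is at least $C^{-p}\delta^{p+1}\eta_{R-1}^{p-2}/(Rk)$ in the second. By (3), both are at least $C^{-p}\delta^{p+1}t_*/R=A^{-p}$. By induction, $T_p<A^{-p}$ implies that the final estimate satisfies $\|\hat c-\bar c\|_\infty\le\delta/4$.

In round one, also issue the $k$-class query $w_j=(1-c_j)/(2k)$, which has weight at most $1/2$. Its answer $j'$ satisfies $\Delta_P(j')=2kd_w\le2kT_p^\alpha$. Output $j'$ if $\hat c_{j'}\le\min_j\hat c_j+\delta/2$, and otherwise output a minimizer of $\hat c$.

If $T_p<A^{-p}$, the output satisfies $\Delta_P(\hat\jmath)\le\min\{\delta,\Delta_P(j')\}$ in both cases. If $T_p\ge A^{-p}$, then $\Delta_P(\hat\jmath)\le1\le AT_p^\alpha$. Hence, on every run,
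$$\Delta_P(\hat\jmath)\le AT_p^\alpha+\min\{\delta,2kT_p^\alpha\},$$
and Lemma 2(i) gives the bound. Every round has $n=O(\sqrt k/\delta)$, which gives the stated size. ∎

## Appendix D. Proof of Theorem 4

Identify $c\in\{0,1\}^k$ with $z=2c-1\in\{\pm1\}^k$. Let $q=2+\ln(kN)$. We write $X\lesssim Y$ when $X\le Cq^CY$ for an absolute constant $C$.

**Step 1: a bound for any number of rounds.** Answer every query optimally for the uniform distribution $P_0$, and let $\hat\jmath$ be the output. For each class $a$ of each query in this run, put $f_a=\mathbb E_{P_0}w_a$ and $g_a=\mathbb E_{P_0}[w_az]\in\mathbb R^k$. Classes with $f_a=0$ can be ignored.

The distribution with density $w_a/f_a$ has relative entropy at most $\ln(1/f_a)$ with respect to $P_0$. We also have $\ln\mathbb E_{P_0}e^{\langle\theta,z\rangle}\le\|\theta\|_2^2/2$. The variational formula for relative entropy therefore gives $\|g_a/f_a\|_2^2\le2\ln(1/f_a)$.

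Under $P_{-e_j/2}$, each query has $m_w\ge\frac12\sum_af_a$ and $d_w\le\frac12\sum_a|g_{a,j}|$. By Cauchy–Schwarz, $d_w^2/m_w\le\frac12\sum_ag_{a,j}^2/f_a$. Summing over $j$ and over all queries,
$$\sum_jT_2(P_{-e_j/2})\le\sum_{w,a} f_a\ln(1/f_a)\le\ln(N+1).$$
Thus some $j\ne\hat\jmath$ has $T_2\le\ln(N+1)/n_e$, while $\Delta_P(\hat\jmath)=1/4$ under $P=P_{-e_j/2}$. For $p\le2$, Jensen's inequality gives $T_p\le T_2^{p/2}$. By Lemma 2(ii),
$$A\ge c_\alpha\,k^{\min\{\alpha,1/2\}}/q^2 .$$

This proves the theorem when $\alpha\le1/2$ or $k\le100q$. It also covers $R>q$, because then $k^{\gamma-1/2}\le k^{2^{-R}}\le e$. From now on, assume $1\le p<2$, $R\le q$ and $k>100q$.

**Step 2: the random instance.** Let $\sigma_s=\eta_{s-1}/(1000q^{3/2})$. Let $\xi^1,\dots,\xi^R$ be standard Gaussian vectors, $J$ a uniform coordinate and $\varepsilon$ a uniform sign, all independent. Put
$$v^0=0,\qquad v^s=v^{s-1}+\sigma_s\xi^s,\qquad v=v^R+\varepsilon e_J/2 .$$
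The true distribution is $P_v$.

For a query $w$, let $f=(f_a)_a$ be the multilinear polynomials $f_a(\cdot)=\mathbb E_{P_\cdot}w_a$. In round $s$, answer with the first class $b$ that maximizes $f_b(v^s)$. The queries of round $s$ then depend only on $v^1,\dots,v^{s-1}$, and the output $\hat\jmath$ is independent of $(J,\varepsilon)$.

Fix a round $s$ and condition on $v^1,\dots,v^{s-1}$, assuming that $u=v^{s-1}$ lies in $[-\frac18,\frac18]^k$. Write $\sigma=\sigma_s$, $\xi=\xi^s$ and $v^R-v^s=\tau\xi'$. Here $\tau^2=\sum_{i>s}\sigma_i^2$, and $\xi'$ is a standard Gaussian vector independent of $\xi$. Note that $\sigma^2+\tau^2\le10^{-6}q^{-2}$.

Fix a query of this round, with $K$ classes. Let $m=\sum_af_a$ and $\nu=m(u)+e^{-q}$. Since $\sum_aw_a\le1$ and $K\le e^q$, Hölder's inequality gives
$$\sum_a\|w_a\|_*\le K^{1/q}\Big\|\sum_aw_a\Big\|_*\le e\,m(u)^{1-1/q}\le e^2\nu .\tag{6}$$
The values $\nu$ sum to at most $2$ over the queries of the round.

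Decompose $f(v)=f(v^s)+x'+x''+x'''$, where
$$x'=\tau\sum_j\xi'_j\,\partial_jf(v^s),\qquad x''=\frac\varepsilon2\,\partial_Jf(v^s),$$
and $x'''$ is the remainder.

The vector $\zeta=v-v^s$ is invariant in distribution under sign changes of its coordinates, so the monomials $\zeta_S$ are orthogonal. With $\kappa=\tau^2+1/(4k)$,
$$\mathbb E\,\zeta_S^2=\tau^{2|S|}+\frac{|S|\,\tau^{2|S|-2}}{4k}\le\kappa^{|S|}.$$
Also $\sigma^2+\kappa\le1/(36q)$. Lemma 9(d) and (6) give
$$\big(\mathbb E\|x'''\|_1^2\big)^{1/2}\lesssim\kappa\nu .\tag{7}$$

**Step 3: a good event.** Let $\mathcal G$ be the event that $\|v^s\|_\infty\le1/8$ for all $s$ and that every query satisfies
$$|m(v^R)-m(u)|\le\nu/4,\qquad\|x'\|_1\le3e^4q\,\tau\nu .$$
The condition on the $v^s$ fails with probability at most $2kq\exp(-10^6q^2/128)$. For the other two, use (6) with Lemma 9(a), applied at noise level $\sqrt{\sigma^2+\tau^2}$, and with Lemma 9(b). Each threshold is at least $e^2$ times the corresponding $L_q$ norm, so each condition fails with probability at most $e^{-2q}$. Hence $\Pr(\mathcal G)\ge0.99$. The event $\mathcal G$ is independent of $(J,\varepsilon)$.

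On $\mathcal G$, the distribution $P_v$ is well defined, and its density with respect to $P_{v^R}$ lies in $[3/7,11/7]$. If $m(u)\ge e^{-q}$, this gives $m_w=m(v)\ge\nu/10$. Otherwise it gives $m_w\le3e^{-q}$. Since $d_w\le m_w$, in both cases
$$\frac{d_w^p}{m_w^{p-1}}\le3e^{-q}+\frac{10\,d_w^p}{\nu^{p-1}}\qquad\text{on }\mathcal G.\tag{8}$$

**Step 4: the regret of one query.** Define
$$\mathsf d(x)=\max_a\big(f_a(v^s)+x_a\big)-\big(f_b(v^s)+x_b\big).$$
This function is convex, is $1$-Lipschitz for $\|\cdot\|_1$, and vanishes at $0$. Therefore
$$d_w\le\tfrac12\mathsf d(2x')+\tfrac12\mathsf d(2x'')+\|x'''\|_1 .\tag{9}$$

Take $\Psi$ from Lemma 8 with $\lambda=\nu/k$, so that $0\le\partial_a\Psi\lesssim1$. Let
$$\Xi=\mathbb E\sum_j\partial_jf^\top\,\nabla^2\Psi(f)\,\partial_jf ,$$
with everything evaluated at $v^s$. Multilinearity gives $\partial_j^2f=0$, so the sum is the Laplacian of $\Psi\circ f$. Gaussian integration by parts, Lemma 9(c) and (6) yield
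$$\Xi=\frac1\sigma\,\mathbb E\sum_a\partial_a\Psi(f)\,\langle\xi,\nabla f_a(v^s)\rangle\lesssim\frac\nu\sigma .$$

On $\mathcal G$ we have $f(v^s)\in[0,1]^K$, so Lemma 8 applies there. Its right-hand side is non-negative everywhere, so we may drop the indicator of $\mathcal G$ before averaging over $\xi'$ and $J$. This gives
$$\mathbb E[1_{\mathcal G}\,\mathsf d(2x')]\le\lambda+4\tau^2\Xi\lesssim\nu\Big(\frac1k+\frac{\tau^2}\sigma\Big),\qquad\mathbb E[1_{\mathcal G}\,\mathsf d(2x'')]\le\lambda+\frac\Xi k\lesssim\frac{\nu}{k\sigma}.$$

We pass to $p$-th powers differently for the two terms. On $\mathcal G$ we have $\mathsf d(2x')\le2\|x'\|_1\lesssim\tau\nu$, and $\tau\le1$. Thus
$$\mathbb E[1_{\mathcal G}\,\mathsf d(2x')^p]\lesssim\nu^p\Big(\frac1k+\frac{\tau^{p+1}}\sigma\Big).$$
For the second term, Lemma 9(b) bounds $\mathbb E\|\nabla f_a(v^s)\|_2^2$. With Minkowski's inequality and (6), this gives $\mathbb E\,\mathsf d(2x'')^2\le\mathbb E\|\partial_Jf(v^s)\|_1^2\lesssim\nu^2/k$. Interpolating between the first and second moments,
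$$\mathbb E[1_{\mathcal G}\,\mathsf d(2x'')^p]\lesssim\Big(\frac\nu{k\sigma}\Big)^{2-p}\Big(\frac{\nu^2}k\Big)^{p-1}=\nu^p\,\frac{\sigma^{p-2}}k .$$

Combining these bounds with (7) and (9),
$$\mathbb E[1_{\mathcal G}\,d_w^p]\lesssim\nu^p\Big(\frac1k+\frac{\tau^{p+1}}\sigma+\frac{\sigma^{p-2}}k+\kappa^p\Big)\lesssim\nu^pt_* .\tag{10}$$
To see the last step, note that $\tau\le\sqrt q\,\sigma_{s+1}$ for $s<R$ and $\tau=0$ for $s=R$. Also $\sigma\ge\sigma_R$ and $\kappa^p\lesssim\tau^{p+1}/\sigma+1/k$. Each term is then $\lesssim t_*$ by (3).

**Step 5: conclusion.** Sum (8) and (10) over the queries of each round, remove the conditioning, and sum over the $R\le q$ rounds. Since $Ne^{-q}\le1/k\le t_*$, we obtain
$$\mathbb E[1_{\mathcal G}\,T_p]\lesssim t_* .$$

On $\mathcal G$, if $\varepsilon=-1$ and $J\ne\hat\jmath$, then $v_J\le-3/8$ and $v_{\hat\jmath}\ge-1/8$. In that case $\Delta_{P_v}(\hat\jmath)\ge1/8$. By independence,
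$$\mathbb E[1_{\mathcal G}\,\Delta_{P_v}(\hat\jmath)]\ge\frac18\cdot\frac12\Big(1-\frac1k\Big)\cdot0.99\ge0.06 .$$
Lemma 2(ii), Jensen's inequality and $\delta\le0.05$ now give
$$0.01\le A\big(C_\alpha\log_2(2N)\,\mathbb E[1_{\mathcal G}T_p]\big)^\alpha .$$
Since $t_*^{-\alpha}=k^{\gamma}$, the theorem follows. ∎

## Appendix E. Proof of Theorem 6

Fix $x$ and let $\bar y=\mathbb E[y\mid x]$. Up to a term common to all options, $2\bar c_j$ is the affine function $g_j^2+b_j-2g_j\bar y$ of $\bar y$. Consider the lower envelope of these functions on $[0,1]$. List its pieces from left to right as $j_1,\dots,j_M$, with breakpoints $\theta_1<\dots<\theta_{M-1}$. The numbers $\omega_i=g_{j_{i+1}}-g_{j_i}$ are positive and sum to at most $1$, and
$$\phi_i:=c_{j_i}-c_{j_{i+1}}=\omega_i(y-\theta_i).$$

Round one issues the binary queries $\frac23\phi_i$, padded with zero queries to a total of $n_e$. Let $\varepsilon_i\in\{\pm1\}$ be the answers, and let $l\in\{1,\dots,M\}$ maximize $\sum_{i<l}\omega_i\varepsilon_i$. Round two issues the $k$-class query $\frac13e_{j_l}$ and outputs its answer. The total weight is at most $1$.

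Let $l^*$ index a piece containing $\bar y$, and suppose $l^*>l$. By the choice of $l$, all partial sums of $\omega_i\varepsilon_i$ starting at $i=l$ are non-positive. For $l\le i<l^*$, the numbers $\bar y-\theta_i$ are non-negative and decreasing. Summation by parts gives $\sum_{l\le i<l^*}\omega_i\varepsilon_i(\bar y-\theta_i)\le0$. Therefore
$$\Delta_P(j_l)=\sum_{l\le i<l^*}\omega_i(\bar y-\theta_i)\le\sum_{l\le i<l^*}(1-\varepsilon_i)\,\omega_i(\bar y-\theta_i)\le3\sum_wd_w .$$
The case $l^*<l$ is symmetric, and the case $l^*=l$ is immediate.

If the answer in round two is not $j_l$, that query has $d_w=1/3$, so the output again satisfies $\Delta_P(\hat\jmath)\le1\le3\sum_wd_w$. Hölder's inequality gives $\sum_wd_w\le T_p^\alpha$. The proof of Lemma 2(i) applies unchanged and gives factor $3$ with zero slack. ∎
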